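# Ordering Known Rules Is Hard Even When an Almost Perfect Decision List Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule-based annotator resolves conflicts among its rules by arranging them in a decision list. The MAXDL problem asks for the arrangement that annotates the most training instances correctly. It is easy when a perfect list exists, and it is known to be hard to approximate within $n^{1-\epsilon}$ on inputs where the best list may itself be very inaccurate. Useful rule sets lie between these extremes. In this paper, we show that the full inapproximability already appears at a vanishing error rate. Given $n$ rules and $n$ instances for which some list has accuracy $1-o(1)$, it is NP-hard to annotate more than $n^\epsilon$ instances correctly. With any fixed number $q\ge2$ of annotations, it is NP-hard under the same promise to beat the trivial count $n/q$ by more than $n^\epsilon$ instances. The reductions are deterministic. They rest on a proof system that has very few accepting views and remains sound when each proof symbol is replaced by a long list.

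## 1 Introduction

Named entity annotators and text classifiers are often assembled from rules written by experts. Several rules may cover an instance and disagree about it. A decision list (Rivest, 1987) settles the disagreement in favor of the earliest rule. Chakravarthy et al. (2008) separated the task of ordering known rules from that of generating them, and named it MAXDL. They showed, by a reduction from independent set, that it cannot be approximated within $n^{1-\epsilon}$ unless P = NP. They then turned to greedy heuristics.

That theorem says little about the inputs for which the heuristics were designed. The training accuracies in their experiments lie between 70% and 99%, whereas their reduction promises an accuracy of only $n^{-\epsilon}$. The reduction cannot be repaired either: if a graph has an independent set of size $(1-\eta)n$, deleting a maximal matching leaves one of size $(1-2\eta)n$. Moreover, Rivest's algorithm finds a perfect list whenever there is one. One might therefore hope that good rules can always be ordered reasonably well.

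Earlier work limits this hope, but by much smaller margins. For two annotations and constant $\eta>0$, it is NP-hard to reach accuracy $1/2+\eta$ when $1-\eta$ is attainable, even with a halfspace as output (Feldman et al., 2012). Constant gaps for ordering problems of bounded arity follow from the hardness of Unique Games (Guruswami et al., 2011). For monomials, Feldman (2006) lowers both the error rate and the advantage over $1/2$ to $2^{-(\log n)^{1-\lambda}}$, for any $\lambda>0$, assuming that NP has no randomized quasi-polynomial algorithms. None of these results makes the accuracy, or the advantage, polynomially small.

In this paper, we show that both can be forced down to $n^{-1+\epsilon}$ while the best list errs on only a $2^{-(\log n)^\beta}$ fraction of the instances. The exponent $-1$ is optimal, since it corresponds to a single instance. The only assumption is P ≠ NP. The results concern lists built from the given rules, and make no claim about other predictors.

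The reduction follows the outline of the clique reductions of Feige et al. (1996), Håstad (1999) and Zuckerman (2007). The difference is that a rule must punish inconsistent choices while almost never harming an honest one. We achieve this with sparse random *traps*. A trap catches only a proof that offers many values for one symbol, so we need a verifier that is sound against long lists and also has very few accepting views. We build one from a proof system with many provers, by arranging the queries along the lines of a cube.

Several ingredients of the analysis are borrowed. The Fourier argument follows the treatment by Håstad and Wigderson (2003) of the graph test of Samorodnitsky and Trevisan (2000). Encoding by low-degree polynomials is due to Barak et al. (2015) and Dinur and Guruswami (2015), and decoding through low rank to Khot and Saket (2014). Giving the provers a shared context is a variant of the smoothness idea of Khot (2002).

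We fix notation in §2 and derive the hardness results from the verifier in §3. The verifier is constructed in §4 and analyzed in §5. We conclude in §6. The appendix bounds how far the error rate could be lowered.

## 2 MAXDL Problem Definition and Notations

**MAXDL Problem:** The input is a set of instances, each with an actual annotation, and a set of rules. A rule has a predicted annotation and an explicitly given set of instances that it *covers*. A decision list $L$ is an ordering of the rules. An instance is *happy* under $L$ if the first rule covering it predicts its actual annotation. The goal is to maximize the size of the set $\mathrm{Happy}(L)$ of happy instances.

**Test systems:** A *test system* consists of a finite set $U$ of *marks* and a finite collection $\Omega$ of *tests*. Each test $\omega$ has $A$ *views*, which are subsets of $U$, and one further subset $\mathrm{trap}(\omega)$. Tests and views are counted with multiplicity. A test *accepts* a set $S\subseteq U$ if $S$ contains one of its views and is disjoint from its trap.

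**Notations:** Logarithms are to base 2, and $[a]=\{1,\dots,a\}$. Random choices are uniform and independent. The size parameter $N$ is assumed large compared with all constants.

We use two published results. The first is the hardness of quadratic solvability, for fields of size up to about $2^{\sqrt{\log N}}$.

**Fact 1** (Dinur et al., 2011) *There is a constant $D\ge 2$ such that the following problem is NP-hard for every fixed $\gamma\in(0,1/2]$. The input is a system of $N$ quadratic equations, each in at most $D$ variables, over a finite field $\mathbb F$ with $\log|\mathbb F|=\Theta((\log N)^\gamma)$. In the Yes case the system has a solution. In the No case every assignment satisfies at most a $2/|\mathbb F|$ fraction of the equations.*

The second is the existence of explicit dispersers of optimal degree.

**Fact 2** (Zuckerman, 2007) *For every $\epsilon_0>0$ there is a constant $c_1$ with the following property. For large $\nu$ and $2^{-\sqrt\nu}\le\delta\le1/2$, one can construct in time $2^{O(\nu)}$ a map $\Gamma:[2^\nu]\times[t]\to[K]$ with*

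$$t\le \frac{c_1\nu}{\log(1/\delta)},\qquad K\ge2^{\nu/c_1},$$

*such that $|\Gamma(Y\times[t])|\ge\delta K$ whenever $|Y|\ge2^{\epsilon_0\nu}$.*

## 3 NP-Hardness and Inapproximability

In this section, we prove our two main results.

**Theorem 1** *For every $\epsilon>0$ there is a $\beta>0$ such that it is NP-hard to distinguish the following cases of a MAXDL input with $n$ rules and $n$ instances.*

- *Yes: some list $L$ has $|\mathrm{Happy}(L)|\ge\big(1-2^{-(\log n)^\beta}\big)n$.*
- *No: every list $L$ has $|\mathrm{Happy}(L)|\le n^\epsilon$.*

**Theorem 2** *For every fixed $q\ge2$, the same holds for inputs with only $q$ annotations, each the actual annotation of $n/q$ instances, when the bound in the No case is replaced by $n/q+n^\epsilon$.*

In these inputs every instance is covered by some correct rule. The count $n/q$ is therefore obtained simply by placing all rules with one annotation first.

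Both theorems follow from the next one, which is proved in §4 and §5.

**Theorem 3** *For every integer $C\ge1$ there are $\gamma\in(0,1/2]$ and a deterministic polynomial-time map from the systems of Fact 1 to test systems with the following properties. The number of views satisfies $A\to\infty$ and $\log A=O((\log N)^{1/4})$.*

- *In the Yes case, some set $S^*$ contains a view of every test and meets the traps of at most a $2^{-(\log N)^{\gamma/3}}$ fraction of the tests.*
- *In the No case, every set $S$ is accepted by at most an $A^{-C}$ fraction of the tests.*

Fix $\epsilon\in(0,1)$ and put $\epsilon_0=\epsilon/5$. Take $c_1$ from Fact 2, and apply Theorem 3 with $C=\lceil2c_1/\epsilon_0\rceil$. Choose $\nu=\Theta(\log N)$ so large that

$$|\Omega|\le2^{\nu/c_1},\qquad |\Omega|\le2^{\epsilon_0\nu},\qquad |U|+1\le2^{\epsilon_0\nu}.$$

Let $\Gamma$ be the map of Fact 2 for $\delta=A^{-C/2}$, and identify $\Omega$ with the integers modulo $|\Omega|$.

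A *bundle* is a pair $x=(\xi,\omega)$ in $X=[2^\nu]\times\Omega$. It consists of the $t$ tests $\omega+\Gamma(\xi,i)$, for $i\in[t]$. Its trap is the union of their traps. A view of $x$ is obtained by choosing one view of each of these tests and taking the union. Counted with multiplicity, a bundle has

$$B=A^t\le2^{2c_1\nu/C}\le2^{\epsilon_0\nu}$$

views.

Each test of a random bundle is uniform in $\Omega$. In the Yes case, therefore, $S^*$ contains a view of every bundle and meets the traps of at most a fraction

$$\eta=t\,2^{-(\log N)^{\gamma/3}} \tag{1}$$

of the bundles.

A *chain* is a sequence of distinct bundles $x_1,\dots,x_m$, with a view $w_i$ of each $x_i$, such that $w_i\cap\mathrm{trap}(x_j)=\emptyset$ whenever $i<j$.

**Lemma 1** *In the No case, every chain has length at most $2\cdot2^{3\epsilon_0\nu}$.*

**Proof:** Fix $S\subseteq U$ and a shift $\omega$. Since $K\ge|\Omega|$, at most $2A^{-C}K<\delta K$ numbers $y\in[K]$ give a test $\omega+y$ that accepts $S$. By Fact 2, there are fewer than $2^{\epsilon_0\nu}$ values of $\xi$ for which all tests of $(\xi,\omega)$ accept $S$. Summing over $\omega$, at most $2^{2\epsilon_0\nu}$ bundles have all their tests accepting $S$.

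Now take a chain, and let $S_0=\emptyset$ and $S_i=w_1\cup\dots\cup w_i$. There are at most $|U|$ indices with $S_i\ne S_{i-1}$. For every other index, $S_{i-1}$ contains $w_i$ and avoids $\mathrm{trap}(x_i)$, so all tests of $x_i$ accept $S_{i-1}$. The sets $S_i$ take at most $|U|+1$ values. Hence

$$m\le|U|+(|U|+1)2^{2\epsilon_0\nu}\le2\cdot2^{3\epsilon_0\nu}.\qquad\square$$

**Proof of Theorem 1:** For each bundle $x$, create $B$ identical instances with actual annotation $x$. For each view $w$ of $x$, create a rule $R_{x,w}$ that predicts $x$. This rule covers the instances of $x$ and those of every bundle whose trap meets $w$. There are $n=B|X|$ rules and $n$ instances, and $\log n=\Theta(\log N)$.

In the Yes case, choose for each $x$ one rule $R_{x,w}$ with $w\subseteq S^*$, and place the chosen rules first. If $\mathrm{trap}(x)$ avoids $S^*$, the only chosen rule covering the instances of $x$ is its own. By (1), the error rate is at most $\eta$. Since $t=O(\log N)$, we have $\eta\le2^{-(\log n)^\beta}$ for $\beta=\gamma/4$.

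In the No case, take any list. A bundle $x$ whose instances are happy is first covered by some rule $R_{x,w}$. Order these bundles by the positions of their first rules. The rule of an earlier bundle does not cover a later bundle, so we obtain a chain. By Lemma 1, at most $2B\cdot2^{3\epsilon_0\nu}\le2\cdot2^{4\epsilon_0\nu}\le n^\epsilon$ instances are happy. □

**Proof of Theorem 2:** For each bundle $x$ and each $a\in[q]$, create $B$ copies of an instance $(x,a)$ with actual annotation $a$. Call the $qB$ instances made from $x$ its *group*. For each view $w$ of $x$ and each $a$, create a rule $R_{x,w,a}$ that predicts $a$. It covers the copies of $(x,a)$ and the entire group of every bundle whose trap meets $w$. There are $n=qB|X|$ rules and $n$ instances.

In the Yes case, choose a view $w\subseteq S^*$ of each $x$ and place its $q$ rules first. The error rate is again at most $\eta$.

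In the No case, take any list, and consider the first rule that covers any instance in the group of $x$. If the view of this rule meets $\mathrm{trap}(x)$, the whole group receives one annotation, and exactly $B$ of its instances are happy. Otherwise the rule is some $R_{x,w,a}$, and we call $x$ special. Ordered by these first rules, the special bundles form a chain. The number of happy instances is thus at most

$$B|X|+2qB\cdot2^{3\epsilon_0\nu}\le n/q+n^\epsilon.\qquad\square$$

As $\epsilon$ is arbitrary, we obtain the following.

**Corollary 1** *Unless P = NP, for every $\epsilon>0$ the MAXDL problem has no polynomial-time $n^{1-\epsilon}$-approximation, even on inputs whose best list has accuracy $1-o(1)$. With two annotations, the same holds for the advantage $|\mathrm{Happy}(L)|-n/2$.*

## 4 Construction of the Test System

Fix $C$ and put $c=4(C+2)$. Choose an integer $u\ge3c$ with $2^u\ge4c(uD)^2$, and define the constants

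$$H=uD,\quad \rho=2^u,\quad r=cH,\quad k=H^{r-2},\quad M=rH^{r-1}=cH^r.$$

They satisfy

$$k\ge\rho,\qquad k\rho/4\ge M,\qquad r+2rk\le H^r. \tag{2}$$

The constant $\gamma$ will be chosen last, in §5.1. Let $p$ be the least prime exceeding $2^{\lceil(\log N)^{\gamma/2}\rceil}$. Then $|\mathbb F|$ exceeds every fixed power of $p$.

### 4.1 A Game with Shared Context

By adding unused variables, assume that each equation lists exactly $D$ distinct variables. Encode elements of $\mathbb F$ by strings of $O(\log|\mathbb F|)$ bits. For each equation $e$, a NAND circuit of size $(\log|\mathbb F|)^{O(1)}$ checks that $D$ strings encode an assignment satisfying $e$.

Give each input and gate of this circuit a coordinate over $\mathbb F_p$. Impose $z^2=z$ for every coordinate, $z''=1-zz'$ for every gate, and the value 1 at the output. After padding, every $e$ yields the same number of constraints, each of degree at most two, on a *block* of $s=(\log|\mathbb F|)^{O(1)}$ coordinates. The $D$ input strings occupy fixed positions in the block. Solutions of the constraints correspond one-to-one to satisfying assignments of $e$.

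A *question* is a tuple $Q=(e_1,\dots,e_u)$ of random equations. It has $u$ blocks of coordinates, a set $\mathcal E(Q)$ of constraint polynomials, and a solution set $Z(Q)\subseteq\{0,1\}^{us}$.

There are $H$ *players* $h=(i,d)\in[u]\times[D]$, whom we also number by $[H]$. Player $(i,d)$ sees $Q[h]$, obtained from $Q$ by replacing $e_i$ with the name of its $d$-th variable. Likewise, $z[h]$ is obtained from $z\in Z(Q)$ by keeping only the $d$-th input string of block $i$ and all of every other block.

For $\alpha:Z(Q)\to\mathbb F_p$, define the marginal $\alpha_h(y)=\sum_{z:\,z[h]=y}\alpha(z)$. The terms of a marginal may cancel. The shared context ensures that a sparse $\alpha$ still reveals a satisfying assignment.

**Lemma 2** *Suppose that each player $h$ names at most $w$ strings, as a function of $Q[h]$. Call $Q$ explained if there is a nonzero $\alpha:Z(Q)\to\mathbb F_p$, with support of size less than $\rho$, such that each $\alpha_h$ is supported on the strings named by player $h$. In the No case,*

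$$\Pr[Q\text{ is explained}]\le 2u(Dw)^D/|\mathbb F|.$$

**Proof:** Consider a nonempty set of $u$-tuples in which every member has, for every $i$, another member differing from it only in place $i$. Such a set has at least $2^u$ members. Indeed, the last entry takes at least two values, and induction applies to the members having each value.

The support of $\alpha$ is smaller than this. So it contains a point $z$ such that, for some $i$, no other point of the support agrees with $z$ outside block $i$. For every player $h=(i,d)$ we then have $\alpha_h(z[h])=\alpha(z)\ne0$. Thus $e_i$ has a satisfying assignment whose $d$-th value is named by player $(i,d)$, for all $d$.

Fix $i$ and all equations other than $e_i$. Each player $(i,d)$ now names at most $w$ field elements for each variable. Let each variable independently choose a random $d$ and then a random element named for it by player $(i,d)$, if there is one. Every equation $e_i$ with the property above is satisfied with probability at least $(Dw)^{-D}$. Such equations therefore form at most a $2(Dw)^D/|\mathbb F|$ fraction of the system. Summing over $i$ gives the bound. □

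### 4.2 Functionals of Low and High Rank

Let $P^{\le a}$ be the space of formal polynomials of degree at most $a$ over $\mathbb F_p$ in the $us$ coordinates, and put $P=P^{\le8\rho}$. Let $P_h\subseteq P$ consist of the polynomials that use only the coordinates kept by player $h$. These spaces do not depend on $Q$. Define

$$I(Q)=\mathrm{span}\{Ef: E\in\mathcal E(Q),\ f\in P^{\le8\rho-2}\}.$$

The *rank* of a linear functional $\chi:P\to\mathbb F_p$ is the rank of the bilinear form $(f,g)\mapsto\chi(fg)$ on $P^{\le4\rho}$.

The next lemma is a finite-field form of the flat extension theorem (Curto and Fialkow, 1996; Laurent and Mourrain, 2009).

**Lemma 3** *If $\chi$ vanishes on $I(Q)$ and has rank less than $\rho$, then there is an $\alpha:Z(Q)\to\mathbb F_p$, with support of size less than $\rho$, such that*

$$\chi(f)=\sum_z\alpha(z)f(z)\qquad\text{for all }f\in P^{\le2\rho}.$$

**Proof:** Let $\rho_a$ be the rank of the form on $P^{\le a}$. The $\rho+1$ numbers $\rho_{2\rho},\rho_{2\rho+2},\dots,\rho_{4\rho}$ are nondecreasing and less than $\rho$. So $\rho_a=\rho_{a+2}$ for some $2\rho\le a\le4\rho-2$.

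Let $V$ be the quotient of $P^{\le a+2}$ by the radical of the form on that space, and write $[f]$ for the class of $f$. The induced form $\langle\cdot,\cdot\rangle$ on $V$ is nondegenerate, and $\dim V<\rho$. Since $\rho_a=\dim V$, the classes of $P^{\le a}$ fill $V$.

For each coordinate $z_i$, define $T_i[f]=[z_if]$ for $f\in P^{\le a+1}$. To see that this is well defined, suppose $[f]=0$. Then $\chi(z_if\cdot g)=\chi(f\cdot z_ig)=0$ for all $g\in P^{\le a}$, and so $[z_if]=0$.

For $f\in P^{\le a}$ we have $T_iT_j[f]=[z_iz_jf]$, so the operators commute. For $E\in\mathcal E(Q)$ and $f,g\in P^{\le a}$ we have $\langle E(T)[f],[g]\rangle=\chi(Efg)=0$. Hence $E(T)=0$, and in particular $T_i^2=T_i$.

It follows that $V$ is a direct sum of fewer than $\rho$ joint eigenspaces, whose tuples of eigenvalues $z$ lie in $Z(Q)$. Decompose $[1]=\sum_zv_z$ accordingly. For $f\in P^{\le a}$ we have $[f]=f(T)[1]$, and therefore

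$$\chi(f)=\langle[f],[1]\rangle=\sum_zf(z)\langle v_z,[1]\rangle.$$

Take $\alpha(z)=\langle v_z,[1]\rangle$. □

In any set of coordinates, a functional on polynomials of degree at most $2\rho$ has at most one representation by fewer than $\rho$ point evaluations. Two representations involve fewer than $2\rho$ points in total, and a product of fewer than $2\rho$ linear factors isolates any one of them.

Functionals of high rank are caught by random products.

**Lemma 4** *Let $\chi$ have rank at least $\rho$, and let $(m_{ab})$ be a fixed $k\times k$ matrix. For random $f_1,\dots,f_k,f'_1,\dots,f'_k\in P^{\le4\rho}$,*

$$\Pr[\chi(f_af'_b)=m_{ab}\text{ for all }a,b]\le2^{k+1}p^{-M}.$$

**Proof:** The functionals $g\mapsto\chi(f_ag)$ on $P^{\le 4\rho}$ are independent and uniform in a space of dimension at least $\rho$.

If their span has dimension less than $\rho/2$, then at least $k/2$ of them fall in the span of their predecessors while that span has dimension less than $\rho/2$. Each such event has conditional probability at most $p^{-\rho/2}$. By a union bound over sets of indices, this case has probability at most $2^kp^{-k\rho/4}$.

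Otherwise each $f'_b$ satisfies its equations with probability at most $p^{-\rho/2}$, and all of them do so with probability at most $p^{-k\rho/2}$. The bound follows from (2). □

### 4.3 The Cube Test

A *line* of the cube $[H]^r$ in direction $j$ consists of the $H$ points $\sigma$ obtained by fixing $\sigma_i$ for all $i\ne j$. There are $M=cH^r$ lines. The test reads one symbol per line, but a view specifies only about one symbol per point. This is why there are so few views.

Let $\ell$ be a line in direction $j$. Let $W_\ell$ be the space of tuples $G=(G_1,\dots,G_r)$ with $G_j\in P$ and $G_i\in P_{\sigma_i}$ for $i\ne j$. Given questions $Q_1,\dots,Q_r$, the *name* of $\ell$ consists of $Q_j$ and the partial questions $Q_i[\sigma_i]$ for $i\ne j$. A *cell* is a triple $(\ell,\text{name},G)$ with $G\in W_\ell$. A *mark* is a cell together with a value in $\mathbb F_p$.

There is one test for each outcome of the following random choices.

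1. Choose questions $Q_1,\dots,Q_r$.
2. For each point $\sigma$, choose $g_\sigma\in P_{\sigma_1}\times\dots\times P_{\sigma_r}$.
3. For each direction $j$, choose $y_j\in P$ and $f_{j,a},f'_{j,a}\in P^{\le4\rho}$ for $a\in[k]$.
4. For each line $\ell$, in direction $j$ say, choose its *noise*: a polynomial $\phi_\ell\in I(Q_j)$ and scalars $\kappa_\ell,\lambda_{\ell,ab}\in\mathbb F_p$ for $a,b\in[k]$. We generate $\phi_\ell$ as $\sum_{E}Ef_E$ with random $f_E\in P^{\le8\rho-2}$.
5. Choose $2M$ affine maps $\mathbb F_p\to\mathbb F_p$.

For each line $\ell$ in direction $j$, the test *reads* the cell given by $\ell$, its name, and

$$G_\ell=\sum_{\sigma\in\ell}g_\sigma+\iota_j\Big(y_j+\phi_\ell+\kappa_\ell+\sum_{a,b}\lambda_{\ell,ab}f_{j,a}f'_{j,b}\Big).$$

Here $\iota_j$ places a polynomial in component $j$ and zeros elsewhere.

**Views:** A view is specified by numbers $\bar g_\sigma,\bar y_j,\bar f_{j,a},\bar f'_{j,a}\in\mathbb F_p$, thought of as claimed values of the corresponding polynomials. For each line $\ell$, it contains the mark formed by the cell read for $\ell$ and the value

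$$v_\ell=\sum_{\sigma\in\ell}\bar g_\sigma+\bar y_j+\kappa_\ell+\sum_{a,b}\lambda_{\ell,ab}\bar f_{j,a}\bar f'_{j,b}.$$

By (2), the number of views satisfies

$$A=p^{H^r+r+2rk}\le p^{2H^r},\qquad\text{and hence}\qquad p^{-M/2}\le A^{-(C+2)}. \tag{3}$$

**Traps:** Call a value *forbidden* if one of the affine maps sends it into $\{1,\dots,\lceil p^{3/4}\rceil\}$. The trap consists of all marks formed by a cell that the test reads and a forbidden value.

## 5 Analysis of the Test System

In this section, we complete the proof of Theorem 3.

### 5.1 Size and the Yes Case

Steps 2–5 draw $s^{O(\rho)}=(\log N)^{O(\gamma\rho)}$ elements of $\mathbb F_p$, where the constant in the exponent is absolute. Choose $\gamma\le1/2$ so small that this number is at most $\sqrt{\log N}$. Since $\log p=O((\log N)^{1/4})$, the tests, views and marks can all be listed in polynomial time. The stated bounds on $A$ follow from (3).

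Suppose that the equations have a common solution. It determines a point $z(Q)\in Z(Q)$ for every question, and $z(Q)[h]$ depends only on $h$ and $Q[h]$. Give each cell the value $\sum_iG_i(z(Q_i))$. This value is determined by the cell, because $G_i\in P_{\sigma_i}$ for $i\ne j$. Let $S^*$ contain these marks, one per cell.

Given a test, set $\bar g_\sigma=\sum_i(g_\sigma)_i(z(Q_i))$, and obtain $\bar y_j,\bar f_{j,a},\bar f'_{j,a}$ by evaluation at $z(Q_j)$. Since $\phi_\ell(z(Q_j))=0$, the resulting view lies in $S^*$.

The test reads $M$ cells, and each of the $2M$ maps forbids a given value with probability at most $2p^{-1/4}$. So $S^*$ meets the trap with probability at most $4M^2p^{-1/4}\le2^{-(\log N)^{\gamma/3}}$.

### 5.2 The No Case

Fix a set $S$ of marks. Call a cell *crowded* if $S$ gives it more than $\sqrt p$ values.

**Crowded cells:** Suppose that steps 1–4 cause a crowded cell to be read. A random affine map takes pairwise independent values, and in expectation it forbids at least $p^{1/4}$ of the values in that cell. By Chebyshev's inequality, it forbids none with probability at most $p^{-1/4}$. There are $2M$ independent maps, so

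$$\Pr[\text{the test reads a crowded cell and accepts }S]\le p^{-M/2}. \tag{4}$$

**The remaining cells:** Remove from $S$ the marks of all crowded cells, and call the result $S'$. Choose a random test and a random view of it. Let $J_\ell$ indicate that the mark of the view for line $\ell$ lies in $S'$. Then

$$\Pr[S'\text{ contains a view of the test}]\le A\cdot\mathbb E\prod_\ell J_\ell. \tag{5}$$

Let $\mu_\ell\le p^{-1/2}$ be the fraction of the $p$ values that $S'$ gives to the cell read for $\ell$. Replacing the factors one at a time, we get

$$\prod_\ell J_\ell=\prod_\ell\mu_\ell+\sum_\ell\Delta_\ell,\qquad \Delta_\ell=(J_\ell-\mu_\ell)\prod_{\ell'<\ell}\mu_{\ell'}\prod_{\ell'>\ell}J_{\ell'}. \tag{6}$$

The first product on the right is at most $p^{-M/2}$. The following lemma bounds the other terms.

**Lemma 5** *For every line $\ell$, we have $|\mathbb E\,\Delta_\ell|=O(p^{-M/2})$.*

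**Proof:** Let $\ell$ have direction $j$, and let $\sigma^h$ be its point with $j$-th coordinate $h$. Divide the random choices, including those of the view, into three groups.

- The *inner* choices are $(y_j,\bar y_j)$, the pairs $(g_{\sigma^h},\bar g_{\sigma^h})$ for $h\in[H]$, and the noise of $\ell$.
- The *middle* choices are $Q_j$, all $f_{j,a},f'_{j,a},\bar f_{j,a},\bar f'_{j,a}$, and the noise of the other lines in direction $j$.
- The *outer* choices are all the rest. They are independent of the first two groups, and we fix them throughout.

*Separating the variables.* Fix the middle choices too for now. Each line other than $\ell$ contributes to $\Delta_\ell$ a factor in $[0,1]$.

The lines parallel to $\ell$ contain no point of $\ell$. Their factors multiply to a function $B_0(y_j,\bar y_j)$. A line in another direction does not involve $y_j$ and meets $\ell$ in at most one point. The factors of such lines through $\sigma^h$ multiply to a function $B_h(g_{\sigma^h},\bar g_{\sigma^h})$. The remaining factors do not depend on the inner choices.

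Two dependencies matter below.

(a) For $h\in[H]$, the function $B_h$ depends on the middle choices only through $Q_j[h]$. This is because the other lines through $\sigma^h$ have their $j$-th coordinate fixed to $h$.

(b) We have $J_\ell-\mu_\ell=F(G_\ell,v_\ell)$ for a function $F:W_\ell\times\mathbb F_p\to[-1,1]$ that depends on the middle choices only through $Q_j$.

Put

$$\Phi=\mathbb E_{\rm inner}\Big[F(G_\ell,v_\ell)\,B_0\prod_{h=1}^HB_h\Big].$$

Then $|\mathbb E\,\Delta_\ell|\le\mathbb E|\Phi|$.

*Fourier expansion.* Let $\zeta=\exp(2\pi\sqrt{-1}/p)$, and write

$$F(G,v)=\sum_{\chi,\theta}\hat F(\chi,\theta)\,\zeta^{\chi(G)-\theta v}.$$

Here $\theta\in\mathbb F_p$, and $\chi=(\chi_1,\dots,\chi_r)$ is a linear functional on $W_\ell$. By Parseval's identity, $\sum|\hat F|^2\le1$. For each $G$, the function $F(G,\cdot)$ has mean zero, so only $\theta\ne0$ occurs.

Averaging over the noise of $\ell$ removes every term except those satisfying

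$$\chi_j(I(Q_j))=0,\qquad\chi_j(1)=\theta\ne0,\qquad\chi_j(f_{j,a}f'_{j,b})=\theta\bar f_{j,a}\bar f'_{j,b}\ \text{ for all }a,b. \tag{7}$$

Call these pairs $(\chi,\theta)$ *surviving*. The other inner choices are independent, so

$$\Phi=\sum_{\text{surviving}}\hat F(\chi,\theta)\,\hat B_0(\chi,\theta)\prod_{h=1}^H\hat B_h(\chi,\theta),$$

where

$$\hat B_0=\mathbb E\big[B_0(y,\bar y)\,\zeta^{\chi_j(y)-\theta\bar y}\big],\qquad\hat B_h=\mathbb E\big[B_h(g,\bar g)\,\zeta^{\chi(g)-\theta\bar g}\big].$$

These are Fourier coefficients of $B_0$ and $B_h$, and they have modulus at most 1. The frequency of the first is $(\chi_j,\theta)$. The frequency of the second consists of $\theta$, the restriction of $\chi_j$ to $P_h$, and all $\chi_i$ with $i\ne j$. Together the two frequencies determine $(\chi,\theta)$. Parseval's identity therefore gives

$$\sum_{\chi,\theta}|\hat B_0|^2|\hat B_h|^2\le1\qquad\text{for every }h\in[H]. \tag{8}$$

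Put $\tau=p^{-M}$, and call a pair *heavy* if $|\hat B_h|\ge\tau$ for all $h\in[H]$. Consider the pairs with $|\hat B_h|<\tau$ for a given $h$. By Cauchy–Schwarz and (8), applied to some other player, their terms have total modulus at most $\tau$. Applying Cauchy–Schwarz and (8) to the heavy pairs as well, we get

$$|\Phi|\le H\tau+\sqrt\Sigma,\qquad\Sigma=\sum_{\text{surviving and heavy}}|\hat F(\chi,\theta)|^2. \tag{9}$$

We now average $\Sigma$ over the middle choices, splitting the sum by the rank of $\chi_j$.

*Rank at least $\rho$.* Drop the requirement of heaviness. Fix $Q_j$, which fixes $F$ by (b), and fix the numbers $\bar f_{j,a},\bar f'_{j,a}$. By Lemma 4, each pair satisfies the last condition of (7) with probability at most $2^{k+1}p^{-M}$. These pairs therefore contribute at most $2^{k+1}p^{-M}$ to $\mathbb E\,\Sigma$.

*Rank less than $\rho$.* We define strategies for the players. By (a), player $h$ knows the function $B_h$. At most $\tau^{-2}$ of its Fourier coefficients have modulus at least $\tau$. For each of them, the player takes the $j$-th component of the frequency, which is a functional on $P_h$, and restricts it to degree at most $2\rho$. If this restriction is a combination of fewer than $\rho$ point evaluations, the player names the points with nonzero coefficients. The representation is unique, so at most $\rho\tau^{-2}$ strings are named.

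Suppose that some surviving heavy pair has $\chi_j$ of rank less than $\rho$. Lemma 3 represents $\chi_j$, up to degree $2\rho$, by a function $\alpha$ on $Z(Q_j)$ with support of size less than $\rho$. This function is nonzero, since $\sum_z\alpha(z)=\chi_j(1)\ne0$. Its marginal $\alpha_h$ represents the restriction of $\chi_j$ to the polynomials of degree at most $2\rho$ in $P_h$. The pair is heavy, so every player $h$ has named the support of $\alpha_h$. Thus $Q_j$ is explained.

Since $\sum|\hat F|^2\le1$, Lemma 2 shows that the pairs of low rank contribute at most

$$2u(D\rho\,p^{2M})^D/|\mathbb F|\le p^{-M}$$

to $\mathbb E\,\Sigma$.

Altogether $\mathbb E\,\Sigma=O(p^{-M})$. The lemma follows from (9) and $\mathbb E\sqrt\Sigma\le\sqrt{\mathbb E\,\Sigma}$. □

A test that accepts $S$ either reads a crowded cell or has a view inside $S'$. By (4), (5), (6) and Lemma 5, the fraction of accepting tests is $O(A\,p^{-M/2})$. By (3) this is $O(A^{-C-1})$, which is at most $A^{-C}$ for large $N$. This proves Theorem 3. □

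## 6 Conclusions

We have shown that the existence of an almost perfect ordering does not make known rules any easier to order. The inapproximability factor remains $n^{1-\epsilon}$. With a fixed number of annotations, no efficient algorithm can guarantee to improve on a constant prediction by more than $n^\epsilon$ instances unless P = NP. An explanation of why ordering heuristics succeed on real data must therefore use more than the accuracy of the best list.

Our error rate is $2^{-(\log n)^\beta}$ for a small $\beta$ depending on $\epsilon$. The appendix shows that it cannot be lowered to $n^{-2\epsilon}$ in Theorem 1. We have not determined what happens between these two rates.

## A Approximation Guarantee When Errors Are Very Rare

The simple precision heuristic of Chakravarthy et al. (2008) repeatedly outputs the rule with the highest precision on the remaining instances, and then removes the instances that this rule covers. We give precision zero to a rule that covers no remaining instance. Rivest's argument for perfect lists extends as follows.

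**Theorem 4** *If some list leaves only $e$ of the $n$ instances unhappy, the heuristic makes at least $(n-e)/(e+1)$ instances happy.*

**Proof:** Let $L^*$ be that list, and call its happy instances good. While a good instance remains, let $R$ be the first rule of $L^*$ that covers a remaining good instance. The heuristic has not yet output $R$, since otherwise that instance would have been removed.

Every remaining good instance covered by $R$ is decided by $R$ in $L^*$, so it is covered correctly. Thus $R$ is correct on at least one remaining instance and incorrect on at most $e$. The rule chosen by the heuristic therefore has precision at least $1/(e+1)$. This holds until all $n-e$ good instances have been removed. □

For $\epsilon<1/2$, $e\le n^{1-2\epsilon}$ and large $n$, this guarantee exceeds $n^\epsilon$. Hence Theorem 1 cannot hold with error rate $n^{-2\epsilon}$ unless P = NP.
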